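\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm,algorithmic}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SI}{\mathrm{Sign}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sign Training under Weak First- and Second-Order Smoothness: A One-Step Proof with a Huber Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Chen, Qiao, Shen, Liu and Li studied SignSGD with momentum when the smoothness constants may grow with the gradient. Their main theorem gives the rate $T^{-1/4}$, and the rate $T^{-2/7}$ when an extrapolation step is added. We derive both rates from a single one-step inequality. The idea is to measure the momentum error with the Huber function, whose quadratic part absorbs the noise and whose linear part absorbs the drift. The proof does not unroll the momentum, compare noise at different times, or sum geometric series. The theorem as originally printed is false: three expressions lack powers of the dimension, and one radius condition is too weak. We give a counterexample for each of these four points. With them corrected, we prove the whole theorem with the original parameters and equal or smaller constants, and we remove its conditions on the first-order radius.
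\end{abstract}

\section{Introduction}

Many training tasks take the form
\begin{equation}\label{model}
\min_{\bm w\in\RR^d} f(\bm w):=\EE_{\xi\sim\mathcal D}f(\bm w;\xi),
\end{equation}
where $f$ is nonconvex and only sampled gradients are available. SignSGD \cite{bernstein} moves each coordinate by a fixed amount against the sign of the sampled gradient. With momentum it converges without large batches, and with extrapolation it converges faster \cite{sun-momentum}. Sun et al.\ \cite[Theorem 1]{source} extended both results to objectives whose gradient and Hessian need not be globally Lipschitz.

Their proof adapts that of Cutkosky and Mehta \cite{cm}, which is the shortest earlier argument we know for these rates. It expresses the momentum through the entire history of the run. Plain SGD needs nothing of the kind, since one proves an inequality for one step and adds up. This suggests a question:
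\begin{center}
\textit{Does one inequality for one step give both convergence and acceleration\\ of sign methods under weak smoothness?}
\end{center}
We show that it does, once the momentum error is measured by the right function.

\subsection{Unrolling and Quadratic Potentials}\label{sec-old}

Let $\theta=1-\alpha$ be the momentum parameter. The difference between the momentum and the true gradient obeys
\begin{equation}\label{rec}
\bm\epsilon^t=\theta\bm\epsilon^{t-1}+\bm b^t+\alpha\bm\delta^t,
\end{equation}
where $\bm b^t$ is a drift caused by the motion of the iterates and $\bm\delta^t$ is centered noise of variance at most $\sigma^2$.

Neither of the two obvious potentials suits this recursion. The norm $\|\bm\epsilon^t\|$ handles the drift, but the triangle inequality charges $\alpha\sigma$ per step for the noise and leaves a nonvanishing error of order $\sigma$. The square $\|\bm\epsilon^t\|^2$ charges only $\alpha^2\sigma^2$, but it also squares the drift. Under weak smoothness this produces $\|\nabla f\|^2$, whereas the gain from a sign step is only linear in the gradient.

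The usual remedy has three stages. One first solves \eqref{rec} as a weighted sum over the past. One then bounds the accumulated noise by Jensen's inequality, orthogonality across times and a geometric series. Finally, one exchanges a double sum to absorb a convolution of past gradient norms. This is done once for each rate in \cite{source}, and unrolling is still used in recent work on weak smoothness \cite{bolatov,upadhyay}. We replace all three stages by a one-step estimate for
\begin{equation}\label{huber}
\psi(\bm x):=\inf_{\bm y\in\RR^d}\Big\{\|\bm x-\bm y\|+\frac{\|\bm y\|^2}{2\lambda}\Big\},\qquad \lambda:=\sigma\sqrt{\alpha}.
\end{equation}
The estimate is proved by putting the drift in the first term and the noise in the second.

\subsection{More Related Works}

\textbf{Weak smoothness.}
The first-order condition used here comes from \cite{zhang-clip,zhang-improved}. Normalized momentum was analyzed under it in \cite{jin}, and a generalized SignSGD under a coordinatewise version in \cite{crawshaw}. The second-order condition is that of \cite{source}. The closest later result is by Khirirat et al.\ \cite[Theorem 3]{khirirat}, who obtain the rate $T^{-2/7}$ in arbitrary norms under symmetric versions of the two conditions and with a different step size.

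\textbf{Accelerated and sign-based methods.}
The extrapolation step is the implicit gradient transport of Arnold et al.\ \cite{arnold}, brought to nonconvex problems in \cite{cm}. Non-Euclidean versions appear in \cite{sun-momentum,kovalev,jang,zhang-lin}. Jiang et al.\ \cite{jiang} improve the dimension dependence of sign momentum for Lipschitz gradients. We take three ingredients from \cite{cm,sun-momentum,source}: the recursion \eqref{rec}, the descent inequality for a sign step, and the cancellation of Hessian terms. Each is proved again below.

\textbf{Potential functions.}
Potentials containing a power $p>1$ of the momentum error are used in \cite{cm}, for the adaptive method, and in \cite{he}. The function \eqref{huber} is Huber's loss \cite{huber}, written as the Moreau envelope of the norm. Chen et al.\ \cite{chen} use Moreau envelopes of \emph{squared} norms as Lyapunov functions in stochastic approximation. The splitting in \eqref{huber} is a one-step counterpart of the separation of drift and noise in \cite{cm}. We have not seen it used as a potential for the momentum error.

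\subsection{Contributions}

\begin{itemize}
\item We prove both parts of the main theorem of \cite{source}, in corrected form, from one potential. The complete proof consists of Appendix \ref{app-thm} and the few lines of Appendix \ref{app-huber}. It invokes no result from the literature.
\item We show that each of our four corrections is needed. These examples are independent of the proof.
\item Apart from the corrections, no hypothesis is strengthened and no constant is increased. Several constants decrease, and the first-order radius no longer enters the statement.
\end{itemize}

\noindent\textbf{Notation:}
The Euclidean, $\ell_1$ and spectral norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\op}$. We use $\|\bm x\|\le\|\bm x\|_1\le\sqrt d\|\bm x\|$ freely. The map $\SI$ acts coordinatewise, with any convention $\SI(0)\in[-1,1]$, and $\bm 1$ is the all-ones vector. We assume $\inf f>-\infty$ and write $\Delta:=f(\bm w^0)-\inf f$ and $\alpha:=1-\theta$.

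\section{Setup}

\subsection{Weak First- and Second-Order Smoothness}

We work with the assumptions of \cite{source}.

\begin{assumption}\label{ass1}
The function $f$ is differentiable and, for some $L_1,r>0$ and $L_2\ge0$,
\[
\|\nabla f(\bm y)-\nabla f(\bm x)\|\le(L_1+L_2\|\nabla f(\bm x)\|)\|\bm y-\bm x\|\quad\text{whenever }\|\bm y-\bm x\|\le r.
\]
\end{assumption}

\begin{assumption}\label{ass2}
The function $f$ is twice differentiable and, for some $H_1,R>0$ and $H_2\ge0$,
\[
\|\nabla^2 f(\bm y)-\nabla^2 f(\bm x)\|_{\op}\le(H_1+H_2\|\nabla f(\bm x)\|)\|\bm y-\bm x\|\quad\text{whenever }\|\bm y-\bm x\|\le R.
\]
\end{assumption}

\subsection{The Accelerated SignSGD}

Algorithm \ref{alg} is the method of \cite{sun-momentum,source}. For $\zeta=0$ it is SignSGD with momentum.

\begin{algorithm}[H]
\caption{A-SignSGD}\label{alg}
\begin{algorithmic}
\REQUIRE $\gamma>0$, $0\le\theta<1$, $\zeta\ge0$, $\bm w^0=\bm w^1$, $\bm m^0=\bm 0$
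\FOR{$t=1,2,\ldots$}
\STATE \textbf{step 1}: $\bm v^t=\bm w^t+\zeta(\bm w^t-\bm w^{t-1})$
\STATE \textbf{step 2}: draw $\xi^t\sim\mathcal D$ independently of the past and set $\bm m^t=\theta\bm m^{t-1}+(1-\theta)\nabla f(\bm v^t;\xi^t)$
\STATE \textbf{step 3}: $\bm w^{t+1}=\bm w^t-\gamma\,\SI(\bm m^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass3}
For some $\sigma>0$ and every $\bm w$, we have $\EE_\xi\nabla f(\bm w;\xi)=\nabla f(\bm w)$ and $\EE_\xi\|\nabla f(\bm w;\xi)-\nabla f(\bm w)\|^2\le\sigma^2$.
\end{assumption}

\section{Convergence and Nonconvex Acceleration from One Potential}

\begin{theorem}\label{thm}
Let Assumptions \ref{ass1} and \ref{ass3} hold, and run Algorithm \ref{alg} for $T\ge1$ steps.

1. Take $\zeta=0$, $1-\theta=T^{-1/2}$ and $\gamma=1/(L_1T^{3/4})$. If $T\ge(3dL_2/L_1)^4$, then
\[
\frac1T\sum_{t=1}^T\EE\|\nabla f(\bm w^t)\|_1\le
\frac{4L_1\Delta+8d+8\sqrt d\,\sigma}{T^{1/4}}+\frac{8\sqrt d\,\|\nabla f(\bm w^0)\|}{T^{1/2}}.
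\]

2. Let Assumption \ref{ass2} hold as well, and put $C:=\max\{\sqrt{H_1},\sqrt{H_2},L_1\}$. Take $\zeta=\theta/(1-\theta)$, $1-\theta=T^{-4/7}$ and $\gamma=1/(CT^{5/7})$. If $T\ge\max\{(dL_2/C)^{7/5},\,(\sqrt d/(RC))^7,\,128d^{21/4}\}$, then
\[
\frac1T\sum_{t=1}^T\EE\|\nabla f(\bm w^t)\|_1\le
\frac{4C\Delta+4d^{3/2}+8\sqrt d\,\sigma}{T^{2/7}}+\frac{2d}{T^{5/7}}+\frac{8\sqrt d\,\|\nabla f(\bm w^0)\|}{T^{3/7}}.
\]
\end{theorem}

\textbf{Comparison with the printed statement.}
Theorem 1 of \cite{source} uses the same parameters. Its first part assumes $T\ge\max\{(16L_2/L_1)^4d^2,(dL_2/L_1)^{4/3},(L_1r)^{-4/3}\}$ and asserts the bound
\begin{equation}\label{old1}
\frac{4L_1\Delta+8\sqrt d+16\sqrt d\,\sigma}{T^{1/4}}+\frac{2d}{T^{3/4}}+\frac{8\sqrt d\,\|\nabla f(\bm w^0)\|}{T^{1/2}}.
\end{equation}
Its second part assumes $T\ge\max\{(dL_2/C)^{7/5},(rC)^{-7/5},(RC)^{-7/5},(8H_2/C^2)^{7/2},128d^{21/4}\}$ and asserts the bound
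\begin{equation}\label{old2}
\frac{4C\Delta+4d^{3/2}+8\sigma}{T^{2/7}}+\frac{4d}{T^{5/7}}+\frac{8\sqrt d\,\|\nabla f(\bm w^0)\|}{T^{3/7}}.
\end{equation}
It also lists a heterogeneity assumption, which is vacuous on one machine. Theorem \ref{thm} implies this statement after the following four corrections.

\begin{center}
\begin{tabular}{clll}
\toprule
 & Place & Printed & Corrected\\
\midrule
(a) & Part 1, bound & $8\sqrt d/T^{1/4}$ & $8d/T^{1/4}$\\
(b) & Part 1, threshold & $(16L_2/L_1)^4d^2$ & $(3L_2/L_1)^4d^4$\\
(c) & Part 2, bound & $8\sigma/T^{2/7}$ & $8\sqrt d\,\sigma/T^{2/7}$\\
(d) & Part 2, threshold & $(RC)^{-7/5}$ & $(\sqrt d/(RC))^7$\\
\bottomrule
\end{tabular}
\end{center}

The original argument needs corrections at the same places. For (a) and (b), it takes the length of a sign step to be $\gamma$ instead of $\gamma\sqrt d$. For (c), it drops a factor $\sqrt d$ when summing. For (d), it applies Assumption \ref{ass2} to $\bm w^t$ and $\bm v^t$ after checking only $\gamma\le R$, although their distance can be $\zeta\gamma\sqrt d$. The corrected powers of $d$ in (a)--(c) already appear in the distributed result \cite[Theorem 2]{source}. No other proof could retain any of the four printed expressions.

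\begin{proposition}\label{prop}
If any one of the corrections (a)--(d) is omitted, the statement of \cite[Theorem 1]{source} is false, even when the other three are made.
\end{proposition}

\textbf{Recovering the order $\sqrt d/T^{1/4}$.}
The order announced in \cite{source} for $\zeta=0$ does hold with the smaller step $\gamma=1/(L_1\sqrt d\,T^{3/4})$, a scaling used in \cite{jiang} for $L_2=0$. Case 1 of our proof needs only $\gamma dL_2\le\alpha/3$. For this step and $T\ge(3L_2/L_1)^4d^2$, it gives the bound
\[
\frac{\sqrt d\,(4L_1\Delta+8+8\sigma)}{T^{1/4}}+\frac{8\sqrt d\,\|\nabla f(\bm w^0)\|}{T^{1/2}}.
\]

\section{Concluding Remarks}

Both rates come from the same potential, and the choice of $\zeta$ affects only a deterministic estimate of the drift. The argument also tolerates biased gradients. Suppose step 2 uses $\nabla f(\bm v^t;\xi^t)+\bm p^t$, where the integrable error $\bm p^t$ may depend on the past and on $\xi^t$, as a compression error does. Lemma \ref{lem-huber} allows the drift to depend on the noise, so we may replace $\bm b^t$ by $\bm b^t+\alpha\bm p^t$. Both bounds of Theorem \ref{thm} then hold with the extra term $\frac{8\sqrt d}{T}\sum_{t=1}^T\EE\|\bm p^t\|$.

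Proposition \ref{prop} rules out the printed expressions. We do not claim that all powers of $d$ in Theorem \ref{thm} are optimal.

\appendices

\section{Technical Lemmas}

Theorem \ref{thm} uses only the first lemma. The second serves the counterexamples.

\begin{lemma}\label{lem-huber}
The function \eqref{huber} satisfies $0\le\psi(\bm x)\le\|\bm x\|\le\psi(\bm x)+\lambda/2$. If $\bm x$ is fixed and $\bm b,\bm\delta$ are random vectors with $\EE\bm\delta=\bm 0$ and $\EE\|\bm\delta\|^2\le\sigma^2$, then
\begin{equation}\label{contract}
\EE\,\psi(\theta\bm x+\bm b+\alpha\bm\delta)\le\theta\psi(\bm x)+\EE\|\bm b\|+\frac{\alpha\lambda}{2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-cycle}
Fix an integer $A\ge2$ and consider
\[
u_t=\vartheta u_{t-1}+z_t,\qquad z_{t+1}=z_t-\SI(u_t),\qquad u_0=0,\quad z_1=A.
\]
For all $\vartheta<1$ sufficiently close to $1$, the sequence $z_t$ travels back and forth between $A$ and $-A$ in unit steps. In particular, $\frac1T\sum_{t=1}^T|z_t|\to A/2$ uniformly in these $\vartheta$.
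\end{lemma}

\section{Proof of Theorem \ref{thm}}\label{app-thm}

Put $G_t:=\|\nabla f(\bm w^t)\|_1$ and $h:=\gamma\sqrt d$, so that every step has length at most $h$. Let $\Lambda_t$ be the least Lipschitz constant of $\nabla f$ on the closed ball $B_t$ of radius $h$ about $\bm w^t$. It is finite because $\nabla f$ is locally Lipschitz. By step 2, the error $\bm\epsilon^t:=\bm m^t-\nabla f(\bm w^t)$ satisfies \eqref{rec} with
\[
\bm b^t:=\theta\nabla f(\bm w^{t-1})+\alpha\nabla f(\bm v^t)-\nabla f(\bm w^t),\qquad
\bm\delta^t:=\nabla f(\bm v^t;\xi^t)-\nabla f(\bm v^t).
\]

\noindent\textbf{The one-step inequality.}
Since $\langle\nabla f(\bm w^t),\SI(\bm m^t)\rangle\ge\|\bm m^t\|_1-\|\bm\epsilon^t\|_1\ge G_t-2\|\bm\epsilon^t\|_1$, integration along the step gives
\begin{equation}\label{descent}
f(\bm w^{t+1})\le f(\bm w^t)-\gamma G_t+2h\|\bm\epsilon^t\|+\tfrac12\Lambda_th^2.
\end{equation}
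Define the potential
\[
V_t:=f(\bm w^{t+1})-\inf f+\frac{2h\theta}{\alpha}\psi(\bm\epsilon^t)\ \ge0.
\]
By \eqref{descent}, $\|\bm\epsilon^t\|\le\psi(\bm\epsilon^t)+\lambda/2$ and $\alpha+\theta=1$,
\[
V_t\le f(\bm w^t)-\inf f-\gamma G_t+\tfrac12\Lambda_th^2+h\lambda+\frac{2h}{\alpha}\psi(\bm\epsilon^t).
\]
Only the last term depends on $\xi^t$. Let $\EE_t$ denote expectation over $\xi^t$ given the past. Then \eqref{contract} yields
\begin{equation}\label{onestep}
\EE_tV_t\le V_{t-1}-\gamma(G_t-D_t)+2h\lambda,\qquad
D_t:=\frac{\gamma d}{2}\Lambda_t+\frac{2\sqrt d}{\alpha}\|\bm b^t\|.
\end{equation}
We check below that $D_t\le\frac34G_t+K$ for a constant $K$. Take expectations, which are finite because the first $T$ steps stay in a fixed bounded set, and sum \eqref{onestep}. Since $V_T\ge0$ and $V_0\le\Delta+2h\|\nabla f(\bm w^0)\|/\alpha$, we obtain
\begin{equation}\label{master}
\frac1T\sum_{t=1}^T\EE G_t\le\frac{4\Delta}{\gamma T}+4K+8\sqrt{d\alpha}\,\sigma+\frac{8\sqrt d\,\|\nabla f(\bm w^0)\|}{\alpha T}.
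\end{equation}

\noindent\textbf{Case 1: $\zeta=0$.}
The condition on $T$ says $\gamma dL_2\le\alpha/3$. Cutting segments of $B_t$ into pieces of length at most $r$ and using Assumption \ref{ass1} gives
\[
\Lambda_t\le L_1+L_2\max_{B_t}\|\nabla f\|\le L_1+L_2(G_t+h\Lambda_t)\le L_1+L_2G_t+\frac{\alpha}{3}\Lambda_t.
\]
Also $\|\bm b^t\|=\theta\|\nabla f(\bm w^{t-1})-\nabla f(\bm w^t)\|\le\theta h\Lambda_t$. Hence
\[
D_t\le\frac{2\gamma d}{\alpha}\Big(1-\frac{3\alpha}{4}\Big)\Lambda_t
\le\frac{2\gamma d}{\alpha}(L_1+L_2G_t)\le\frac23G_t+\frac{2\gamma dL_1}{\alpha}.
\]
So we may take $K=2\gamma dL_1/\alpha=2d/T^{1/4}$, and \eqref{master} is Part 1.

\medskip
\noindent\textbf{Case 2: $\zeta=\theta/\alpha$.}
The conditions on $T$ say $\gamma dL_2\le1$, $h/\alpha\le R$ and $d^{3/2}T^{-2/7}\le1/4$. Put $M_t:=H_1+H_2G_t\le C^2(1+G_t)$. Letting $\bm y\to\bm x$ in Assumption \ref{ass1} gives $\|\nabla^2f(\bm w^t)\|_{\op}\le L_1+L_2G_t$, so Assumption \ref{ass2} gives $\Lambda_t\le L_1+L_2G_t+M_th$. With $\bm u:=\bm w^t-\bm w^{t-1}$, the identity $\alpha\zeta=\theta$ gives
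\[
\bm b^t=\theta\int_0^1\big[\nabla^2f(\bm w^t+s\zeta\bm u)-\nabla^2f(\bm w^t-s\bm u)\big]\bm u\,ds.
\]
Both points lie within $h/\alpha\le R$ of $\bm w^t$. Comparing each Hessian with $\nabla^2f(\bm w^t)$ bounds the bracket by $M_ts(\zeta+1)h=M_tsh/\alpha$. Thus $\|\bm b^t\|\le\theta M_th^2/(2\alpha)$. As $\frac12+\theta/\alpha^2\le1/\alpha^2$,
\[
D_t\le\frac{\gamma d}{2}(L_1+L_2G_t)+\frac{d^{3/2}\gamma^2}{\alpha^2}M_t
\le\frac{d}{2T^{5/7}}+\frac12G_t+\frac{d^{3/2}}{T^{2/7}}(1+G_t).
\]
So we may take $K=d/(2T^{5/7})+d^{3/2}/T^{2/7}$, and \eqref{master} is Part 2. \hfill$\square$

\section{Proof of Proposition \ref{prop}}

Write $\bar G:=\frac1T\sum_{t=1}^T\EE\|\nabla f(\bm w^t)\|_1$ and let $T\to\infty$. In (a), (b) and (d) the gradients are exact, so Assumption \ref{ass3} holds with $\sigma=1$.

\subsection{Correction (a)}

Take $f(\bm w)=\|\bm w\|^2/2$, $L_1=r=1$, $L_2=0$, $d=T$ and $\bm w^0=A\gamma\bm 1$. All printed and corrected thresholds of Part 1 hold. Lemma \ref{lem-cycle} with $\vartheta=\theta$ describes the run, through $\bm w^t=\gamma z_t\bm 1$ and $\bm m^t=\alpha\gamma u_t\bm 1$. Hence $\bar G=(A/2+o(1))T^{1/4}$, while \eqref{old1} equals $(26+o(1))T^{1/4}$. Any fixed $A>52$ violates the bound.

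\subsection{Correction (b)}

Write $\bm w=(x,\bm y)\in\RR\times\RR^{d-1}$ and take
\[
f:=F-x,\qquad F:=e^x(1+\|\bm y\|^2/2).
\]
Then $\min f=1$, $\|\nabla F\|\le2F$, $\|\nabla^2f\|_{\op}\le2F$ and $F=1+\partial_xf\le1+\|\nabla f\|$. Over distance $1/4$ the function $F$ grows by a factor at most $e^{1/2}<2$. So Assumption \ref{ass1} holds with $r=1/4$, $L_2=4$ and any $L_1\ge4$. Choose $d=T$ and $L_1=64T^{1/4}$. The printed thresholds hold, and $\gamma=1/(64T)$.

Start at $\bm w^0=(T,A\gamma\bm 1)$. The first coordinate $x_t$ stays at least $T-1/64$, so $\partial_xf>0$ along the run and $x_t$ decreases by $\gamma$ at each step. Every other coordinate equals $\gamma z_t$ and has momentum $\alpha\gamma e^{x_t}u_t$, where $(z_t,u_t)$ follows Lemma \ref{lem-cycle} with $\vartheta=\theta e^\gamma$. This value is below $1$ and tends to $1$. Therefore
\[
\bar G\ge e^{T-1/64}(T-1)\gamma\,(A/2+o(1))\ge(A/256+o(1))e^T.
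\]
Both $\Delta$ and $\|\nabla f(\bm w^0)\|$ equal $(1+o(1))e^T$. Thus \eqref{old1} equals $(264+o(1))e^T$, with or without (a). A large fixed $A$ violates the bound.

\subsection{Correction (c)}

Fix $d$, put $S:=T^{2/7}$, and take $f(\bm w;\xi)=\|\bm w\|^2/2+\langle\xi,\bm w\rangle$ with $\xi\sim N(\bm 0,\tau^2I)$ and $\tau:=200S^2$. We may use $L_1=H_1=r=R=1$, $L_2=H_2=0$ and $\sigma=\tau\sqrt d$. All thresholds hold for large $T$. Note that $\gamma T=S$ and $\alpha=S^{-2}$.

Start at $\bm w^0=(S/8)\bm 1$. For $t\le T$, each coordinate of $\bm v^t$ has absolute value at most $S/8+S+\gamma/\alpha\le3S$. So $m_i^t$ is within $3S$ of the centered Gaussian $Z:=\alpha\sum_{k=1}^t\theta^{t-k}\xi_i^k$. For $t\ge1/\alpha$, its variance is $\alpha\tau^2(1-\theta^{2t})/(1+\theta)\ge(100S)^2$, and symmetry gives
\[
\EE\,\SI(m_i^t)\le\mathbb P(Z\ge-3S)-\mathbb P(Z<-3S)=\mathbb P(|Z|\le3S)\le0.03.
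\]
For large $T$ it follows that $\EE w_i^t\ge S/8-\gamma/\alpha-0.03S\ge S/16$ for all $t\le T$. Hence $\bar G\ge dS/16$. But \eqref{old2} equals $(d/32+1600\sqrt d+o(1))S$, which is smaller when $\sqrt d>51200$.

\subsection{Correction (d)}

We place a small bump at an extrapolated point and trap the method in a cycle of length two. Let $d=2$, $\bm w=(x,y)$, $\rho:=T^{-1/7}$ and $\kappa:=\rho^{5/3}$. We will have $L_1=H_1=H_2=1$, so that $\gamma=\rho^5$ and $\gamma/\alpha=\rho$. All claims below are for sufficiently small $\rho$, and inequalities between vectors are coordinatewise.

\textbf{The function.}
Let
\[
q(\bm w):=c\,y^2\sqrt{1+\|\bm w\|^2}+\kappa^2x^2.
\]
The function $y^2\sqrt{s^2+x^2+y^2}$ is smooth and homogeneous of degree three on $\RR^3\setminus\{\bm 0\}$, so its third derivatives are bounded. We can thus fix an absolute constant $c>0$ such that $\nabla^2q$ is $\frac14$-Lipschitz and $\|\nabla^2q(\bm 0)\|_{\op}\le\frac14$. Differentiation gives
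\begin{equation}\label{qgrad}
|\partial_xq|\ge2\kappa^2|x|,\qquad |\partial_yq|\ge2c|y|\sqrt{1+\|\bm w\|^2},\qquad\text{and so}\qquad\|\nabla q\|\ge2\kappa^2\|\bm w\|.
\end{equation}
Set
\[
\bm w^0:=(1/\kappa,\gamma),\quad \bm v_+:=\bm w^0+\theta\rho\bm 1,\quad \bm v_-:=\bm w^0-\rho\bm 1,\quad
\bm g:=\nabla q(\bm w^0),\quad \bm g_+:=\nabla q(\bm v_+).
\]
Then $\bm g=(2\kappa+\mathcal O(\gamma^2),\Theta(\gamma/\kappa))$ and $\bm g_+\ge(2\kappa+2\kappa^2\theta\rho,\,2c\theta\rho/\kappa)$. Hence $\bm 0<\bm g<\bm g_+$ and $\|\bm g\|=\mathcal O(\kappa)$. Define
\[
\bm g_-:=\frac{(1-\theta^2)\bm g-\bm g_+}{\theta},\qquad \bm a:=\bm g_--\nabla q(\bm v_-).
\]
Taylor expansion at $\bm w^0$ gives $\bm g_++\theta\nabla q(\bm v_-)=(1+\theta)\bm g+\mathcal O(\rho^2)$, so $\|\bm a\|=\mathcal O(\kappa)$. Fix a smooth $\chi$ supported in the ball of radius $1/4$, with $\chi(\bm 0)=1$, and let
\[
f:=q+\beta,\qquad \beta(\bm w):=\langle\bm a,\bm w-\bm v_-\rangle\,\chi\big((\bm w-\bm v_-)/\rho\big).
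\]
For $0\le k\le3$, the $k$th derivatives of $\beta$ are $\mathcal O(\kappa\rho^{1-k})$. Since $q\ge1/4$ on the support of $\beta$, we have $\min f=0$ and $\Delta=1+o(1)$.

\textbf{The assumptions.}
Within distance $\rho/2$ of $\bm v_-$, \eqref{qgrad} gives $\|\nabla q\|\ge c\rho^{-2/3}/3$. This dominates the gradient of $\beta$, and also its third derivatives, which are $\mathcal O(\rho^{-1/3})$. A ball of radius $\rho/4$ about any other point misses the support of $\beta$. So Assumption \ref{ass2} holds with $H_1=H_2=1$ and $R=\rho/4$. Moreover, $\|\nabla f\|\ge\frac12\|\nabla q\|\ge\kappa^2\|\bm w\|$ everywhere. For $\|\bm w'-\bm w\|\le1$ we get
\[
\|\nabla^2f(\bm w')\|_{\op}\le\tfrac14(2+\|\bm w\|)+\mathcal O(\rho^{2/3})\le1+\kappa^{-2}\|\nabla f(\bm w)\|.
\]
So Assumption \ref{ass1} holds with $L_1=r=1$ and $L_2=\kappa^{-2}$. Every printed threshold of Part 2 is $\mathcal O(\rho^{-14/3})$, which is below $T=\rho^{-7}$.

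\textbf{The run.}
The gradients of $f$ at $\bm w^0,\bm v_-,\bm v_+$ are $\bm g,\bm g_-,\bm g_+$. Thus $\bm m^1=\alpha\bm g>\bm 0$, which gives $\bm w^2=\bm w^0-\gamma\bm 1$ and $\bm v^2=\bm v_-$. Next $\bm m^2=\alpha(\bm g-\bm g_+)/\theta<\bm 0$, which gives $\bm w^3=\bm w^0$ and $\bm v^3=\bm v_+$. Then $\bm m^3=\alpha\bm g=\bm m^1$, and the cycle repeats. By \eqref{qgrad}, $\bar G\ge2\kappa^2(1/\kappa-\gamma)\ge\rho^{5/3}$. But \eqref{old2} is $\mathcal O(\rho^2)$, with or without (c). \hfill$\square$

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem-huber}}\label{app-huber}

Clearly $\psi\ge0$, and the choice $\bm y=\bm 0$ gives $\psi(\bm x)\le\|\bm x\|$. The bound $\|\bm x\|\le\psi(\bm x)+\lambda/2$ follows from the triangle inequality and $\|\bm y\|\le\|\bm y\|^2/(2\lambda)+\lambda/2$. Now fix $\bm y$ and use the point $\theta\bm y+\alpha\bm\delta$ in the infimum. Since $\EE\bm\delta=\bm 0$,
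\[
\EE\,\psi(\theta\bm x+\bm b+\alpha\bm\delta)\le\theta\|\bm x-\bm y\|+\EE\|\bm b\|+\frac{\theta^2\|\bm y\|^2+\alpha^2\sigma^2}{2\lambda}.
\]
Use $\theta^2\le\theta$ and $\alpha^2\sigma^2=\alpha\lambda^2$, and take the infimum over $\bm y$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-cycle}}

Let $n:=2A$ and $U_k:=\sum_{j=1}^k\vartheta^{k-j}(A+1-j)$. We claim that, for $\vartheta<1$ close to $1$,
\begin{equation}\label{sweep}
U_k>\vartheta^kU_n>0\qquad(1\le k\le n).
\end{equation}
At $\vartheta=1$ we have $U_k=k(n+1-k)/2$, which equals $A$ for $k=n$ and exceeds $A$ for $1<k<n$. Continuity gives $U_n>0$ and settles $1<k<n$. The case $k=n$ follows from $\vartheta<1$. For $k=1$, we have $U_1-\vartheta U_n=\sum_{i=1}^Ai(\vartheta^{A-i}-\vartheta^{A+i})>0$.

Suppose that $z_{t+1}=A$ and $u_t=-cU_n$ with $c\in[0,1]$, as holds at $t=0$. By \eqref{sweep}, we get successively $u_{t+k}=U_k-c\vartheta^kU_n>0$ for $k=1,\ldots,n$. Hence $z$ descends to $z_{t+n+1}=-A$, and $u_{t+n}=(1-c\vartheta^n)U_n$. This is the mirror image of the assumed situation, so the sweeps continue forever. The mean of $|z_t|$ over one sweep is $A/2$. \hfill$\square$

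\end{document}
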